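\documentclass[fleqn,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\KK}{\mathcal K}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf{Prob}}
\newcommand{\kk}{\boldsymbol k}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{{\rm(\roman{enumi})}}
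\renewcommand{\labelenumi}{\theenumi}

\begin{document}
\begin{frontmatter}
\title{Truncated Proximity for Sums of Composite Functions:\\
Only Coin Tossing Is Safe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The proximity operator of a sum of composite convex functions can be
computed by a dual forward-backward loop. Inside a splitting method,
this loop is commonly warm-started and cut off after a prescribed
number of steps. We determine all the stationary ergodic schedules of
loop lengths under which the Douglas--Rachford algorithm, or the
alternating direction method of multipliers, converges on every convex
problem with a Kuhn--Tucker point. They are exactly the sequences of
independent, geometrically distributed lengths. Every other such
schedule, deterministic or random, almost surely produces exponential
divergence on a finite-dimensional piecewise linear-quadratic problem.
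\end{abstract}

\begin{keyword}
Convex optimization \sep Douglas--Rachford algorithm \sep duality \sep
geometric distribution \sep proximity operator \sep warm start
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $\HH$ be a real Hilbert space and let $\Gamma_0(\HH)$ be the set of
proper lower semicontinuous convex functions on $\HH$. Proximal
splitting methods access a function $f\in\Gamma_0(\HH)$ through the
operator $\prox_f$, which sends $z\in\HH$ to the minimizer of
$f+\|\cdot-z\|^2/2$. When a function is a sum of composite terms, its
proximity operator must itself be computed by an iterative method, and
that method has to be stopped. This paper is about how it may be
stopped. We work with the following model.

\begin{problem}
\label{prob:1}
Let $\HH,\GG_1,\ldots,\GG_m$ be separable real Hilbert spaces, let
$f\in\Gamma_0(\HH)$, and let $(\omega_i)_{1\leq i\leq m}$ be positive
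weights with sum $1$. For $1\leq i\leq m$, take $g_i\in\Gamma_0(\GG_i)$,
$r_i\in\GG_i$, and a bounded linear operator
$0\neq L_i\colon\HH\to\GG_i$. The task is to
\begin{equation}
\label{e:prob1}
\underset{x\in\HH}{\mathrm{minimize}}\;\;
f(x)+\sum_{i=1}^m\omega_ig_i(L_ix-r_i).
\end{equation}
Equip $\GG=\GG_1\times\cdots\times\GG_m$ with the scalar product
$\sum_i\omega_i\scal{\cdot}{\cdot}_{\GG_i}$, and set
$L\colon x\mapsto(L_ix)_i$ and
$g\colon y\mapsto\sum_i\omega_ig_i(y_i-r_i)$. It is assumed that there
is a Kuhn--Tucker point, i.e., a pair $(\bar x,\bar v)\in\HH\times\GG$
with $-L^*\bar v\in\partial f(\bar x)$ and
$L\bar x\in\partial g^*(\bar v)$. Such a point $\bar x$ solves
\eqref{e:prob1}.
\end{problem}

Given $\gamma>0$ and $z\in\HH$, define
\begin{equation}
\label{e:T}
T_z\colon\GG\to\GG\colon v\mapsto
\prox_{\gamma g^*}\big(v+\gamma L(z-L^*v)\big).
\end{equation}
The $i$th component of $T_zv$ is
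$\prox_{\gamma g_i^*}(v_i+\gamma(L_ix-r_i))$, where
$x=z-\sum_j\omega_jL_j^*v_j$. Combettes, D\~ung, and V\~u \cite{CDV}
proved that, under a qualification condition and for
$\gamma\max_i\|L_i\|^2<2$, the points $z-L^*T_z^kv$ converge strongly
to $\prox_{g\circ L}z$ as $k\to+\infty$. Their algorithm can therefore
serve as the inner loop of the Douglas--Rachford method \cite{LM} for
\eqref{e:prob1}. The simplest implementation performs a prescribed
number $K_n$ of inner steps at the $n$th outer iteration, starts them
where the preceding loop ended, and returns the last iterate. The
existing theory of nested methods covers the following situations.
\begin{enumerate}
\item[A)]
The accuracy of the inner loop is controlled, either by summable
tolerances \cite{CPP,EB} or by a relative error test \cite{AEGM}. The
cost of an outer iteration is then not fixed in advance.
\item[B)]
A single inner step is taken. This leads to primal-dual methods of the
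type studied in \cite{CP11,LV,ZBO}. For the loop \eqref{e:T} within
the forward-backward method, this identification is made in
\cite{KMMR}, where longer loops are analyzed for a smoothed problem.
\item[C)]
A fixed number of warm-started steps is taken, and further structure is
present. In \cite{BS} the inner problem is a linear system. In
\cite{CL} the outer method is forward-backward and the inner iterates
are averaged. In \cite{LXY} the function $f$ is strongly convex, and
the parameter conditions are met by taking the loop long enough.
\end{enumerate}
These results do not tell which sequences $(K_n)_{n\in\NN}$ preserve
the convergence of the Douglas--Rachford method on general convex
problems. We answer this question for all stationary ergodic sequences.
This class contains the constant, periodic, and quasiperiodic schedules
(with a random phase), the independent identically distributed ones,
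and the stationary irreducible Markov chains. It turns out that the
only safe rule is to toss a coin of fixed bias after each inner step,
independently of the past, and to stop on heads. A single inner step
corresponds to a coin that always shows heads.

The theorem is stated and proved in Section~\ref{sec:2}. The safety of
coin tossing has a short proof, and most of the work goes into showing
that nothing else is safe. Section~\ref{sec:3} draws consequences for
the alternating direction method of multipliers and for deterministic
schedules.

Throughout, $g^*$ is the conjugate of $g$, $\partial g$ its
subdifferential, and $L^*$ the adjoint of $L$. The indicator function
of a set $C$ is $\iota_C$, and $\Fix\Phi$ is the fixed point set of
$\Phi$. In $\RR^N$ the Euclidean norm is $|\cdot|$, the canonical basis
is $(e_i)$, and $u_I$ is obtained from $u$ by setting to zero the
coordinates outside $I$. We write $t_\pm=\max\{\pm t,0\}$. The facts
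from convex analysis that we use can be found in \cite{BC}.

\section{Main result}
\label{sec:2}

A \emph{schedule} is a stationary ergodic sequence $(K_n)_{n\in\NN}$ of
random variables with values in $\{1,2,\ldots\}$. No moment condition
is imposed. The schedule is \emph{geometric} with parameter
$p\in\left]0,1\right]$ if its terms are independent and
$\PP[K_n>j]=(1-p)^j$ for every $j\in\NN$.

\begin{algorithm}
\label{algo:1}
Let $(K_n)_{n\in\NN}$ be a schedule.
\begin{equation}
\label{e:algo}
\begin{array}{l}
\operatorname{Initialization}\\
\left\lfloor
\begin{array}{l}
\gamma>0,\;z_0\in\HH,\;v_0\in\GG
\end{array}
\right.\\[2mm]
\operatorname{For}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
v_{n+1}=T_{z_n}^{K_n}v_n\\
x_n=z_n-L^*v_{n+1}\\
y_n=\prox_f(2x_n-z_n)\\
z_{n+1}=z_n+y_n-x_n.
\end{array}
\right.
\end{array}
\end{equation}
\end{algorithm}

The usual step size of the Douglas--Rachford method has been absorbed
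into $f$ and $g$.

\begin{theorem}
\label{t:1}
Let $(K_n)_{n\in\NN}$ be a schedule.
\begin{enumerate}
\item
\label{t:1i}
Suppose that it is geometric with parameter $p$. Then, for every
instance of Problem~\ref{prob:1}, every
$\gamma\in\left]0,\|L\|^{-2}\right[$, and every $(z_0,v_0)$, the
sequence $(x_n,v_n)_{n\in\NN}$ almost surely converges weakly to a
Kuhn--Tucker point. Moreover, every Kuhn--Tucker point
$(\bar x,\bar v)$ satisfies
\begin{equation}
\label{e:rate}
\sum_{n\in\NN}\EE\|y_n-x_n\|^2\leq
\|z_0-\bar x-L^*\bar v\|^2+\frac p\gamma\|v_0-\bar v\|^2.
\end{equation}
\item
\label{t:1ii}
Suppose that it is not geometric, and let
$\vartheta\in\left]0,2\right[$. Then there exist a finite-dimensional
instance of Problem~\ref{prob:1}, a step size with
$\gamma\|L\|^2=\vartheta$, and a point $z_0$ such that, for $v_0=0$,
almost surely
\begin{equation}
\label{e:div}
\liminf_{n\to+\infty}\|z_n\|^{1/n}>1
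\quad\text{and both $(x_n)_{n\in\NN}$ and $(v_n)_{n\in\NN}$ are
unbounded.}
\end{equation}
In this instance $m=1$, $L$ is surjective, $f$ is the indicator
function of a line, and $g^*$ is the sum of a convex quadratic form and
the indicator function of a polyhedral cone.
\end{enumerate}
\end{theorem}

Since $L$ is surjective in \ref{t:1ii}, the qualification condition of
\cite{CDV} holds, and the method converges if the inner loops are run
to the limit. The divergence is thus caused by the schedule alone.

\subsection{Geometric schedules}

We prove \ref{t:1i} for a class of outer methods. Such a method has a
state $s$, submits a point $Qs$ to the inner loop, receives an answer
$x$, and moves to $R(s,x)$. In this subsection, $\delta$ in front of a
quantity denotes the difference of its values for two choices of the
arguments.

\begin{proposition}
\label{p:1}
Let $\KK$ be a separable real Hilbert space, and let
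$Q\colon\KK\to\HH$ and $R\colon\KK\times\HH\to\KK$ be continuous maps
such that, for any two pairs $(s,x)\in\KK\times\HH$,
\begin{equation}
\label{e:outer}
\|\delta R\|^2+\|\delta s-\delta R\|^2
+2\scal{\delta x}{\delta Q-\delta x}\leq\|\delta s\|^2.
\end{equation}
Suppose that $\gamma\|L\|^2<1$, set $W=\gamma^{-1}\Id-LL^*$ and
$\|v\|_W^2=\scal{v}{Wv}$, and define
\[
\Phi_k\colon(s,v)\mapsto
\big(R(s,Qs-L^*T_{Qs}^kv),\,T_{Qs}^kv\big).
\]
Let $(\bar s,\bar v)\in\Fix\Phi_1$, let the schedule be geometric with
parameter $p$, fix $(s_0,v_0)$, and iterate
$(s_{n+1},v_{n+1})=\Phi_{K_n}(s_n,v_n)$. Then $(s_n,v_n)_{n\in\NN}$
almost surely converges weakly to a point in $\Fix\Phi_1$, and
$\sum_n\EE\|s_{n+1}-s_n\|^2\leq\|s_0-\bar s\|^2+p\|v_0-\bar v\|_W^2$.
\end{proposition}

\begin{proof}
Let $(s^+,v^+)=\Phi_1(s,v)$ and $x=Qs-L^*v^+$. By \eqref{e:T},
$Lx+W(v-v^+)\in\partial g^*(v^+)$. The monotonicity of $\partial g^*$
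therefore gives
\[
2\scal{\delta x}{\delta Q-\delta x}
=2\scal{L\delta x}{\delta v^+}
\geq\|\delta v^+\|_W^2-\|\delta v\|_W^2+\|\delta v^+-\delta v\|_W^2.
\]
Combining this with \eqref{e:outer}, we obtain
\begin{equation}
\label{e:firm}
\|\delta s^+\|^2+\|\delta v^+\|_W^2+\|\delta s^+-\delta s\|^2
+\|\delta v^+-\delta v\|_W^2\leq\|\delta s\|^2+\|\delta v\|_W^2.
\end{equation}
In particular, $\Phi_1$ is nonexpansive for an equivalent Hilbert norm
on $\KK\times\GG$.

Now fix $(s,v)$, and set $v^0=v$ and $(s^k,v^k)=\Phi_k(s,v)$, so that
$(s^k,v^k)=\Phi_1(s,v^{k-1})$. Let $K$ have the law of $K_0$. As
$T_{Qs}$ is nonexpansive, $\|v^k-v\|\leq k\|v^1-v\|$, and hence
$\EE\|v^K\|^2<+\infty$. Since $K$ is geometric,
\begin{equation}
\label{e:geom}
\EE\|v^{K-1}-\bar v\|_W^2
=p\|v-\bar v\|_W^2+(1-p)\EE\|v^K-\bar v\|_W^2.
\end{equation}
Apply \eqref{e:firm} to $(s,v^{K-1})$ and $(\bar s,\bar v)$, take
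expectations, and use \eqref{e:geom}. This yields
\begin{multline}
\label{e:fejer}
\EE\big(\|s^K-\bar s\|^2+p\|v^K-\bar v\|_W^2\big)
+\EE\big(\|s^K-s\|^2+\|v^K-v^{K-1}\|_W^2\big)\\
\leq\|s-\bar s\|^2+p\|v-\bar v\|_W^2.
\end{multline}
Since $K_n$ is independent of $(K_0,\ldots,K_{n-1})$, inequality
\eqref{e:fejer} holds conditionally at each iteration, and summation
gives the announced bound. The second expectation in \eqref{e:fejer} is
at least $p(\|s^1-s\|^2+\|v^1-v\|_W^2)$. Hence
$\Phi_1(s_n,v_n)-(s_n,v_n)\to0$ almost surely. By the demiclosedness
principle for nonexpansive maps, all the weak sequential cluster points
of $(s_n,v_n)_{n\in\NN}$ then lie in $\Fix\Phi_1$.

We conclude with \cite[Proposition~2.3]{CP15}, which contains the
following statement. Let $F$ be a nonempty closed subset of a separable
Hilbert space, and let $(w_n)$ be a random sequence such that
$\EE(\|w_{n+1}-w\|^2\mid w_0,\ldots,w_n)\leq\|w_n-w\|^2$ for every
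$w\in F$ and every $n$. If the weak sequential cluster points of
$(w_n)$ almost surely lie in $F$, then $(w_n)$ almost surely converges
weakly to a point in $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}\ref{t:1i}]
Take $\KK=\HH$, $Q=\Id$, and $R(z,x)=z+y-x$, where $y=\prox_f(2x-z)$.
The right-hand side of \eqref{e:outer} minus its left-hand side equals
$2\scal{\delta y}{2\delta x-\delta z-\delta y}$, which is nonnegative
because $\partial f$ is monotone. The fixed points of $\Phi_1$ are the
pairs $(\bar x+L^*\bar v,\bar v)$, where $(\bar x,\bar v)$ is a
Kuhn--Tucker point. Since $x_n=z_n-L^*v_{n+1}$, the claims follow from
Proposition~\ref{p:1}.
\end{proof}

\subsection{A linear test for geometric schedules}

We extend the schedule to a stationary ergodic sequence
$(K_n)_{n\in\ZZ}$. The history $\kk_n=(K_n,K_{n-1},\ldots)$ takes its
values in $\Sigma=\{1,2,\ldots\}^{\NN}$, and we denote its law by
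$\mu$. On bounded measurable functions on $\Sigma$, with the supremum
norm, we define two linear operators of norm $1$ by
\begin{equation}
\label{e:PS}
\begin{aligned}
(Sy)(k_0,k_1,\ldots)&=y(k_1,k_2,\ldots),\\
(Py)(k_0,k_1,\ldots)&=
\begin{cases}
y(k_0-1,k_1,\ldots),&\text{if}\;\;k_0\geq2;\\
0,&\text{if}\;\;k_0=1.
\end{cases}
\end{aligned}
\end{equation}
For all $j_0,\ldots,j_n$ in $\NN$,
\begin{equation}
\label{e:cyl}
P^{j_0}SP^{j_1}S\cdots SP^{j_n}1=1_{\{k_0>j_0,\ldots,k_n>j_n\}}.
\end{equation}

Fix $\vartheta\in\left]0,2\right[$, set
$\rho_0=\max\{0,1-\vartheta\}$, choose $\rho\in\left]\rho_0,1\right[$,
and set $\bar d=(1-\rho)/12$. Consider an integer $N$, a set $I$ of
coordinates of $\RR^N$, a unit vector $b\in\RR^N$ with $b_I=0$, a
symmetric $N\times N$ matrix $M$ with $\|M\|<\rho$, and numbers
$d=(d_i)_{i\in I}$ with $|d_i|<\bar d$. Let $D$ be the diagonal matrix
with entries $d_i$ on $I$ and $1$ elsewhere. Our model of an inner loop
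of length $k$ is the recursion
\begin{equation}
\label{e:lin}
u_0=0,\qquad u_{j+1}=D(Mu_j+\xi b)-(\Id-D)\alpha,\qquad
\alpha^+=\alpha+(u_k)_I.
\end{equation}
Here $\xi\in\RR$ is a force, $u_j$ is the displacement after $j$ steps,
and $\alpha=\alpha_I$ is a state, whose new value $\alpha^+$ is handed
to the next loop. Note that
\begin{equation}
\label{e:alphaplus}
\alpha^+=D(\alpha+Mu_{k-1})_I.
\end{equation}

We first construct a stationary solution of \eqref{e:lin}. Let $E$ act
coordinatewise on $\RR^N$-valued functions on $\Sigma$, by $E_i=\Id$
for $i\notin I$ and by
\begin{equation}
\label{e:E}
E_i=d_i(\Id-S)(\Id-d_iS)^{-1}
=\sum_{s\in\NN}d_i^{s+1}(S^s-S^{s+1})\quad\text{for}\;\;i\in I.
\end{equation}
Then $\|E\|\leq1+2\bar d/(1-\bar d)\leq1+3\bar d$, and so
$\|EMP\|\leq\rho(1+3\bar d)<1$. Viewing $b$ as a constant function, we
may therefore define
\begin{equation}
\label{e:nu}
\hat u=\sum_{n\in\NN}(EMP)^nb,\quad
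\hat\alpha=\sum_{s\in\NN}D^{s+1}S^s(MP\hat u)_I,\quad
\nu(M,d)=\int\scal{b}{\hat u}\,d\mu.
\end{equation}
We have $\hat u_I=\hat\alpha-S\hat\alpha$,
$\hat\alpha=D(S\hat\alpha+MP\hat u)_I$, and
$\hat u_i=b_i+(MP\hat u)_i$ for $i\notin I$. Evaluating these
identities at the points $(j,\kk)\in\Sigma$, we see that, for every
$\kk\in\Sigma$,
\begin{equation}
\label{e:stat}
\alpha=\xi\hat\alpha(\kk)\;\;\text{in \eqref{e:lin}}
\quad\Rightarrow\quad
u_j=\xi\hat u(j,\kk)\;\;(j\geq1)\;\;\text{and}\;\;
\alpha^+=\xi\hat\alpha(k,\kk).
\end{equation}
Thus $\nu(M,d)$ is the mean displacement along $b$, per loop, under a
unit force. The value $d=0$ describes the situation in which the
coordinates in $I$ are locked. The next result says that every
nongeometric schedule is sensitive to such locking.

\begin{proposition}
\label{p:2}
Suppose that the schedule is not geometric. Then $N$, $I$, $b$, $M$,
and $d$ can be chosen so that the spectrum of $M$ lies in
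$\left]\rho_0,\rho\right[$, $0<d_i<\bar d$ for every $i\in I$, and the
numbers $\nu(M,0)$ and $\nu(M,d)$ are positive and distinct.
\end{proposition}

\begin{proof}
We assume that no such choice exists and show that the schedule is
geometric.

Fix $N$, $I$, and $b$. The series \eqref{e:E} and \eqref{e:nu} converge
uniformly also for complex $M$ and $d$ with $\|M\|<\rho$ and
$|d_i|<\bar d$. Hence $\nu$ is real-analytic on its convex domain. When
$d=0$, $E$ is the projector $\Pi$ onto the coordinates outside $I$, and
$\hat u=\sum_{n<k_0}(\Pi M\Pi)^nb$. Therefore $\nu(M,0)\geq1$ if $M$ is
positive definite. It follows that the conditions on the spectrum of
$M$ and on $d$ in the statement, together with $\nu(M,d)>0$, define a
nonempty open set. By assumption $\nu(M,d)=\nu(M,0)$ on this set, and
so
\begin{equation}
\label{e:ident}
\nu(M,d)=\nu(M,0)\quad\text{on the whole domain of $\nu$.}
\end{equation}

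Let $r\geq1$ and $N=r+2$, and label the coordinates $0,\ldots,r+1$.
Let $\varnothing\neq I\subset\{1,\ldots,r\}$ and let $M$ be $t$ times
the adjacency matrix of the path $0,1,\ldots,r+1$, with $|t|$ small.
For bounded operators $A_1,\ldots,A_r$ on scalar functions, define the
multilinear form
\[
\Lambda(A_1,\ldots,A_r)=
\int\big(PA_1PA_2\cdots PA_rP1+PA_rPA_{r-1}\cdots PA_1P1\big)\,d\mu.
\]
The difference of the values of $\nu(M,d)$ for
$b=(e_0+e_{r+1})/\sqrt2$ and for $b=(e_0-e_{r+1})/\sqrt2$ is
\[
\sum_{n\in\NN}\int\Big(\scal{e_0}{(EMP)^ne_{r+1}}
+\scal{e_{r+1}}{(EMP)^ne_0}\Big)\,d\mu.
\]
Exactly one walk of length $r+1$ leads from one end of the path to the
other. Hence the coefficient of $t^{r+1}$ in this series is
$\Lambda(E_1,\ldots,E_r)$. It vanishes for $d=0$ and therefore, by
\eqref{e:ident}, for every $d$. Identifying the Taylor coefficients in
$d$ by means of \eqref{e:E}, we find that $\Lambda(A_1,\ldots,A_r)=0$
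whenever $A_i=S^{s_i}-S^{s_i+1}$ for $i\in I$ and $A_i=\Id$ for
$i\notin I$. By telescoping, the same is true with $A_i=S^{s_i}-\Id$
for $i\in I$. Since the nonempty set $I$ is arbitrary, expanding
$S^{s_i}=\Id+(S^{s_i}-\Id)$ gives
\begin{equation}
\label{e:Lambda}
(\forall(s_1,\ldots,s_r)\in\NN^r)\quad
\Lambda(S^{s_1},\ldots,S^{s_r})=\Lambda(\Id,\ldots,\Id).
\end{equation}

Set $F(j)=\PP[K_0>j]$. If $n$, $j_0$, and $j_n$ are at least $1$, the
word in \eqref{e:cyl} has the form $PS^{s_1}P\cdots S^{s_r}P$ with
$r+1=j_0+\cdots+j_n$. Reading it backwards reverses the order of
$j_0,\ldots,j_n$. Thus \eqref{e:Lambda} becomes
\begin{multline}
\label{e:memory}
\PP[K_0>j_0,\ldots,K_n>j_n]+\PP[K_0>j_n,\ldots,K_n>j_0]\\
=2F(j_0+\cdots+j_n).
\end{multline}
This identity is trivial for $n=0$ and, by stationarity, leading and
trailing zeros do not affect it. It therefore holds for all
$j_0,\ldots,j_n$ in $\NN$.

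Apply \eqref{e:memory} to $(i,0,\ldots,0,j)$ and take Ces\`aro means in
$n$. Ergodicity yields $F(i)F(j)=F(i+j)$. Since $F(j)\to0$, there
exists $p\in\left]0,1\right]$ such that $F(j)=(1-p)^j$. Now
\eqref{e:memory} says that the average of the laws of
$(K_n)_{n\in\ZZ}$ and $(K_{-n})_{n\in\ZZ}$ is the law $\mu_p$ of the
two-sided geometric schedule. The law of $(K_n)_{n\in\ZZ}$ thus has a
density with respect to $\mu_p$. This density is shift-invariant and
$\mu_p$ is ergodic, so it equals $1$.
\end{proof}

\subsection{Construction of a divergent instance}

We build a problem on which the algorithm behaves like the slow
oscillator $\dot\eta=\nu\xi$, $\dot\xi=-\eta$. Linear inequality
constraints lock the coordinates in $I$ during one part of each
revolution, so that $\nu$ alternates between the two values found in
Proposition~\ref{p:2}. Switching between two neutrally stable
oscillators is a classical source of instability, see \cite{Lib}.

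\begin{proof}[Proof of Theorem~\ref{t:1}\ref{t:1ii}]
Take $N$, $I$, $b$, $M$, and $d$ from Proposition~\ref{p:2}, and set
\[
\nu_0=\nu(M,0),\quad\nu_1=\nu(M,d),\quad\kappa_i=\frac1{d_i}-1,\quad
\beta=\frac3{1-\rho},\quad
\sigma=\frac{\operatorname{sign}(\nu_0-\nu_1)}{4\beta}.
\]
A small parameter $\varepsilon>0$ will be chosen last. The constants in
the symbols $O(\cdot)$ depend only on the above data. In particular,
they do not depend on $\varepsilon$, on the iteration counters, or on
the values of the $K_n$.

\medskip\noindent\emph{Step 1: The instance.}
Set $\GG=\RR^N$, $\HH=\RR^N\times\RR$, $\gamma=1$, and
\begin{equation}
\label{e:data}
\begin{cases}
B=(\Id-M)^{1/2},\quad
c=\varepsilon^3b+\varepsilon^2\sum_{i\in I}\kappa_ie_i,\quad
a=B^{-1}c\\
C=\menge{v\in\RR^N}{(\forall i\in I)\;\;v_i\geq0\;\text{and}\;
v_i\geq\sigma\varepsilon^2\scal{b}{v}}\\
\varphi\colon v\mapsto\frac12\sum_{i\in I}\kappa_iv_i^2+\iota_C(v)\\
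g=\varphi^*,\quad L\colon(\zeta,\xi)\mapsto B\zeta,\quad
f=\iota_V,\;\text{where}\;V=\RR(a,1).
\end{cases}
\end{equation}
The origin is a Kuhn--Tucker point, $L$ is surjective, and
$\|L\|^2=\|\Id-M\|<\vartheta$. Let $v_0=0$, $\xi_0=-1$, and
$z_0=\xi_0(a,1)$. Substitution in \eqref{e:T} and \eqref{e:algo} shows
by induction that
\begin{equation}
\label{e:zn}
z_n=(Bv_n+\xi_na,\xi_n)\quad\text{and}\quad y_n=\xi_{n+1}(a,1),
\end{equation}
where
\begin{equation}
\label{e:red}
\begin{aligned}
T_{z_n}v&=\prox_\varphi\big(v_n+M(v-v_n)+\xi_nc\big),\\
\xi_{n+1}&=\xi_n-\frac{\scal{c}{2v_{n+1}-v_n}}{1+|a|^2}.
\end{aligned}
\end{equation}
To obtain $\|L\|^2=\vartheta$ exactly, append to $\RR^N$ one coordinate
on which $M$ acts as $1-\vartheta$, on which $c$ vanishes, and on which
$\varphi$ does not depend. By \eqref{e:red} this coordinate of $v_n$
stays at $0$ and nothing else changes, so we ignore it.

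We shall need the following description of $v=\prox_\varphi\tilde v$.
There is a number $\lambda$ such that
\begin{equation}
\label{e:prox}
\begin{cases}
v_i=\max\{d_i\tilde v_i,\,0,\,\sigma\varepsilon^2\scal{b}{v}\},
&\text{if}\;\;i\in I;\\
v_i=\tilde v_i-\sigma\varepsilon^2\lambda b_i,
&\text{if}\;\;i\notin I;\\
0\leq\lambda\leq\sum_{i\in I}(v_i/d_i-\tilde v_i).
\end{cases}
\end{equation}
The first line is obtained by minimizing in $v_i$ alone. The other two
follow from the Lagrange conditions, $\lambda$ being the sum of the
multipliers of the constraints
$v_i\geq\sigma\varepsilon^2\scal{b}{v}$.

\medskip\noindent\emph{Step 2: One outer iteration.}
Set $\eta_n=\scal{b}{v_n}$, $X_n=(\eta_n,\xi_n)$, and
$h_n=\max\{0,\sigma\eta_n,\xi_n\}$. Define $\alpha_n$, supported on
$I$, by
\[
(\forall i\in I)\quad
v_{n,i}=\varepsilon^2h_n+\varepsilon^3\alpha_{n,i}.
\]
We show by induction that, if $\varepsilon$ is small enough,
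\begin{equation}
\label{e:inv}
(\forall n\in\NN)\quad X_n\neq0\quad\text{and}\quad
|\alpha_n|\leq|X_n|.
\end{equation}
This holds for $n=0$ since $\alpha_0=0$. Assume it for some $n$. The
recursion \eqref{e:red} is positively homogeneous in $(v_n,\xi_n)$, so
we may normalize $|X_n|=1$. Set
$u_j=\varepsilon^{-3}(T_{z_n}^jv_n-v_n)$.

Suppose that $|u_j|\leq\beta$, which is true for $j=0$. We apply
\eqref{e:prox} to $\tilde v=v_n+\varepsilon^3Mu_j+\xi_nc$ and
$v=T_{z_n}^{j+1}v_n$. We have $\tilde v_i=O(\varepsilon^2)$ for
$i\in I$, and $\sigma\scal{b}{v}\leq\sigma\scal{b}{\tilde v}=O(1)$.
Hence $v_i=O(\varepsilon^2)$ for $i\in I$, and
$\lambda=O(\varepsilon^2)$. Consequently,
\begin{equation}
\label{e:slow}
(\forall i\notin I)\quad
u_{j+1,i}=(Mu_j)_i+\xi_nb_i+O(\varepsilon),
\end{equation}
and in particular $\scal{b}{v}=\eta_n+O(\varepsilon^3)$. Next, set
\[
t=\frac{\xi_n-(\sigma\eta_n)_+}{\varepsilon}\quad\text{and}\quad
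q=D(\alpha_n+Mu_j)_I,\quad\text{so that}\quad
|q|\leq\bar d(1+\beta)\leq\frac13.
\]
We have $h_n-\xi_n=\varepsilon t_-$,
$h_n-(\sigma\eta_n)_+=\varepsilon t_+$, and $d_i\kappa_i=1-d_i$. Thus
$d_i\tilde v_i=\varepsilon^2h_n+\varepsilon^3(q_i-(1-d_i)t_-)$ for
$i\in I$, and the first line of \eqref{e:prox} gives
\begin{equation}
\label{e:fast}
(\forall i\in I)\quad\alpha_{n,i}+u_{j+1,i}
=\max\{q_i-(1-d_i)t_-,\,-t_+\}+O(\varepsilon^2).
\end{equation}
This maximum always lies between $0$ and $q_i$. It equals $q_i$ if
$t\geq1$, and $0$ if $t\leq-1$. Hence \eqref{e:slow} and
\eqref{e:fast} can be written as
\begin{equation}
\label{e:pert}
u_{j+1}=D_j(Mu_j+\xi_nb)-(\Id-D_j)\alpha_n+O(\varepsilon).
\end{equation}
Here $D_j$ is diagonal, its entries outside $I$ equal $1$, and its
$i$th entry for $i\in I$ lies in $[0,d_i]$. We can take this entry to
be $d_i$ if $t\geq1$, and $0$ if $t\leq-1$. It follows that
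$|u_{j+1}|\leq\rho\beta+2+O(\varepsilon)\leq\beta$. All the above
estimates therefore hold for every $j$.

Taking $j+1=K_n$ and using \eqref{e:red} with $|a|=O(\varepsilon^2)$,
we obtain
\begin{equation}
\label{e:step}
\begin{cases}
\eta_{n+1}-\eta_n=\varepsilon^3\scal{b}{u_{K_n}},
\quad\text{with}\;\;|u_{K_n}|\leq\beta\\
\xi_{n+1}-\xi_n=-\varepsilon^3\eta_n+O(\varepsilon^4)\\
\alpha_{n+1}=\alpha_n+(u_{K_n})_I+O(\varepsilon^2).
\end{cases}
\end{equation}
The last line uses $h_{n+1}-h_n=O(\varepsilon^3)$. By \eqref{e:fast},
$|\alpha_{n+1}|\leq1/3+O(\varepsilon^2)$, whereas
$|X_{n+1}|=1+O(\varepsilon^3)$. This proves \eqref{e:inv}.

\medskip\noindent\emph{Step 3: A function that increases along the
oscillator.}
Parametrize the unit circle by $(\eta,\xi)=(\sin\theta,\cos\theta)$.
Set $\nu_\theta=\nu_1$ on the arc where $\xi>(\sigma\eta)_+$, and
$\nu_\theta=\nu_0$ on the complementary arc. In the interior of each
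arc,
\[
G(\theta):=\frac{(\nu_\theta-1)\eta\xi}{\nu_\theta\xi^2+\eta^2}
=-\frac12\frac{d}{d\theta}\ln(\nu_\theta\xi^2+\eta^2).
\]
The arcs have two common endpoints. At the first one $\xi=0$, and the
logarithm has no jump. At the second one $\xi=\sigma\eta>0$. There, as
$\theta$ increases, $\nu_\theta$ passes from $\nu_1$ to $\nu_0$ if
$\sigma>0$, and from $\nu_0$ to $\nu_1$ if $\sigma<0$. Therefore
\begin{equation}
\label{e:gain}
\int_0^{2\pi}G(\theta)\,d\theta=\frac{\operatorname{sign}\sigma}{2}
\ln\frac{1+\nu_0\sigma^2}{1+\nu_1\sigma^2}>0.
\end{equation}

At both endpoints $|\xi|\leq1/(4\beta)$, and so
$\eta^2-\beta|\xi|>1/2$. Let $J$ be the union of two small open arcs
around the endpoints on which this inequality persists. For
$\theta\in J$ and $|w|\leq\beta$,
\[
\xi w+\eta^2\geq\frac12\quad\text{and}\quad
\frac{\eta(w-\xi)}{\xi w+\eta^2}\geq-2(\beta+1).
\]
By \eqref{e:gain}, we can take $J$ so small that the function equal to
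$-2(\beta+1)$ on $J$ and to $G$ elsewhere has a positive integral.
Being bounded and piecewise continuous, this function has a smooth
$2\pi$-periodic minorant $\widetilde G$ with mean value $c_*>0$. Let
$\Theta$ be a primitive of $\widetilde G-c_*$. It is periodic, and we
define a smooth function on $\RR^2\smallsetminus\{0\}$ by
\[
U(X)=\ln|X|-\Theta(\theta),\quad\text{where}\quad
X=|X|(\sin\theta,\cos\theta).
\]
The derivative of $U$ at a unit vector $(\eta,\xi)$ in the direction
$(w,-\eta)$ is
\[
\Psi(\theta,w)=\eta(w-\xi)-\Theta'(\theta)(\xi w+\eta^2).
\]
With $c_0=c_*\min\{1/2,\nu_0,\nu_1\}>0$, the construction gives
\begin{equation}
\label{e:Psi}
\Psi(\theta,w)\geq c_0\quad\text{if}\quad
\big[\,\theta\in J\;\text{and}\;|w|\leq\beta\,\big]\;\;\text{or}\;\;
\big[\,\theta\notin J\;\text{and}\;w=\nu_\theta\xi\,\big].
\end{equation}

\medskip\noindent\emph{Step 4: Averaging over $\ell$ outer iterations.}
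Let $\ell\geq1$ be an integer. We write $O_\ell(\cdot)$ when the
constants may also depend on $\ell$ and $U$, and we take $\varepsilon$
small in terms of $\ell$, $U$, and $J$. Let $(\hat u^0,\hat\alpha^0)$
and $(\hat u^1,\hat\alpha^1)$ be the functions \eqref{e:nu} associated
with $(M,0)$ and $(M,d)$, respectively, and set
\begin{equation}
\label{e:Delta}
\Delta_n=\max_{s\in\{0,1\}}\bigg|\frac1\ell\sum_{i=0}^{\ell-1}
\scal{b}{\hat u^s(\kk_{n+i})}-\nu_s\bigg|.
\end{equation}
Fix $n$. Increments of $U$ are invariant under scaling, so we again
normalize $X_n=(\sin\theta,\cos\theta)$. Set
$w=(\eta_{n+\ell}-\eta_n)/(\ell\varepsilon^3)$. By \eqref{e:step}, we
have $X_{n+i}=X_n+O_\ell(\varepsilon^3)$ for $i\leq\ell$,
$|w|\leq\beta+O_\ell(\varepsilon)$, and
\begin{equation}
\label{e:taylor}
U(X_{n+\ell})-U(X_n)
=\ell\varepsilon^3\big(\Psi(\theta,w)+O_\ell(\varepsilon)\big).
\end{equation}

Suppose that $\theta\notin J$, and let $s\in\{0,1\}$ be such that
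$\nu_\theta=\nu_s$. Outside $J$, the quantity $|\xi-(\sigma\eta)_+|$ is
bounded away from $0$. Hence, during all $\ell$ iterations, the number
$t$ of Step~2 is at least $1$ if $s=1$, and at most $-1$ if $s=0$. By
\eqref{e:pert} and \eqref{e:step}, each of these iterations obeys the
corresponding recursion \eqref{e:lin}, with force $\xi_n$, up to an
error $O_\ell(\varepsilon)$ in each equation. We compare it with the
exact solution \eqref{e:stat}. Set
$\tau_i=|\alpha_{n+i}-\xi_n\hat\alpha^s(\kk_{n+i-1})|$. In iteration
$n+i$, since $\|D_jM\|\leq\rho$,
\[
(\forall j\geq1)\quad|u_j-\xi_n\hat u^s(j,\kk_{n+i-1})|
\leq\frac{\tau_i}{1-\rho}+O_\ell(\varepsilon).
\]
It then follows from \eqref{e:alphaplus} that
\[
\tau_{i+1}\leq\bar d\Big(\tau_i+\frac{\tau_i}{1-\rho}\Big)
+O_\ell(\varepsilon)\leq\frac{\tau_i}2+O_\ell(\varepsilon).
\]
Since $\tau_0=O(1)$ by \eqref{e:inv}, summing the first line of
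\eqref{e:step} over the $\ell$ iterations gives
\begin{equation}
\label{e:w}
|w-\nu_\theta\xi_n|\leq\Delta_n+O(1/\ell)+O_\ell(\varepsilon).
\end{equation}

The function $\Psi$ is Lipschitz continuous in $w$, uniformly in
$\theta$. Hence \eqref{e:Psi}, \eqref{e:taylor}, and \eqref{e:w}
provide a constant $c_1$, independent of $\ell$ and $\varepsilon$, such
that, whether or not $\theta\in J$,
\begin{equation}
\label{e:drift}
(\forall n\in\NN)\quad U(X_{n+\ell})-U(X_n)\geq\ell\varepsilon^3
\big(c_0-c_1(\Delta_n+1/\ell)-O_\ell(\varepsilon)\big).
\end{equation}
This inequality holds for every realization of the schedule.

\medskip\noindent\emph{Step 5: Conclusion.}
By \eqref{e:nu} and the mean ergodic theorem, $\EE\Delta_0\to0$ as
$\ell\to+\infty$. Fix $\ell$ such that
$c_1(\EE\Delta_0+1/\ell)\leq c_0/2$. Then fix $\varepsilon$ so small
that all the preceding estimates hold and the term
$O_\ell(\varepsilon)$ in \eqref{e:drift} is at most $c_0/4$.
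Birkhoff's theorem gives
\begin{equation}
\label{e:birk}
\frac1n\sum_{i=0}^{n-1}\Delta_i\to\EE\Delta_0
\quad\text{almost surely.}
\end{equation}
The increments of $(U(X_n))_{n\in\NN}$ are bounded. Hence the sum of
the left-hand sides of \eqref{e:drift} over $0,\ldots,n-1$ differs from
$\ell\,U(X_n)$ by a bounded quantity. Since $\Theta$ is bounded as
well, we conclude that
\[
\liminf_{n\to+\infty}\frac{\ln|X_n|}{n}\geq\frac{c_0\varepsilon^3}4>0
\quad\text{almost surely.}
\]
By \eqref{e:zn}, $z_n$ is the image of $(v_n,\xi_n)$ under an
invertible linear map, and $|X_n|\leq|(v_n,\xi_n)|$. Thus
$\liminf\|z_n\|^{1/n}>1$. The last coordinate of $x_n$ is $\xi_n$. If
$(\xi_n)_{n\in\NN}$ were bounded, we would have $|\eta_n|\to+\infty$,
and the second line of \eqref{e:step} would force
$|\xi_{n+1}-\xi_n|\to+\infty$, which is absurd. Finally, if
$(v_n)_{n\in\NN}$ were bounded, \eqref{e:red} would allow $|X_n|$ to
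grow only linearly. This proves \eqref{e:div}.
\end{proof}

\begin{remark}
Identity \eqref{e:geom} is the device that makes geometric loop lengths
convenient in variance reduction \cite{LJ}, and coin tosses are used in
\cite{MMSR} to skip proximal steps. Once \eqref{e:firm} is known, a
geometric schedule can also be viewed as a random sweeping of $\Phi_1$
in the sense of \cite{CP15}, in which $v$ is always updated and $s$ is
updated with probability $p$. Theorem~\ref{t:1}\ref{t:1ii} shows that,
in the present setting, this kind of randomization is necessary. There
is an analogy in queueing theory, where Poisson arrivals see time
averages \cite{Wol} and converses hold for certain Markovian systems
\cite{GM}.
\end{remark}

\begin{remark}
Geometric marginals do not suffice in Theorem~\ref{t:1}, since any
dependence between the lengths leads to \ref{t:1ii}. The same happens
when a geometric law with $p<1$ is capped at any level $k\geq2$. On the
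other hand, \ref{t:1ii} is a worst-case statement. The instance depends
on the law of the schedule, and the growth rate we obtain is small. The
theorem does not concern stopping rules that inspect the iterates, such
as those in A).
\end{remark}

\section{Applications}
\label{sec:3}

\subsection{The alternating direction method of multipliers}

The map \eqref{e:T} is a proximal gradient step for a penalized least
squares problem. Theorem~\ref{t:1} therefore also applies to the
practice of solving a subproblem of the alternating direction method of
multipliers by a few warm-started proximal gradient steps.

\begin{problem}
\label{prob:2}
Let $\HH$ and $\GG$ be separable real Hilbert spaces, let
$\varphi\in\Gamma_0(\GG)$ and $\psi\in\Gamma_0(\HH)$, and let
$0\neq A\colon\GG\to\HH$ be linear and bounded. Assume that
$0\in\partial\varphi(\bar v)+A^*\partial\psi(A\bar v)$ for some
$\bar v\in\GG$. The task is to
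\[
\underset{v\in\GG}{\mathrm{minimize}}\;\;\varphi(v)+\psi(Av).
\]
\end{problem}

\begin{algorithm}
\label{algo:2}
Let $(K_n)_{n\in\NN}$ be a schedule.
\[
\begin{array}{l}
\operatorname{Initialization}\\
\left\lfloor
\begin{array}{l}
\gamma\in\left]0,\|A\|^{-2}\right[,\;v_0\in\GG,\;s_0\in\HH\\
w_0=\prox_\psi s_0,\;u_0=s_0-w_0
\end{array}
\right.\\[4mm]
\operatorname{For}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
v^0=v_n\\
\operatorname{For}\;j=0,\ldots,K_n-1\\
\left\lfloor
\begin{array}{l}
v^{j+1}=\prox_{\gamma\varphi}\big(v^j-\gamma A^*(Av^j-w_n+u_n)\big)
\end{array}
\right.\\[1mm]
v_{n+1}=v^{K_n}\\
w_{n+1}=\prox_\psi(Av_{n+1}+u_n)\\
u_{n+1}=u_n+Av_{n+1}-w_{n+1}.
\end{array}
\right.
\end{array}
\]
\end{algorithm}

\begin{corollary}
\label{c:1}
If the schedule is geometric, the sequence $(v_n)_{n\in\NN}$ produced
by Algorithm~\ref{algo:2} almost surely converges weakly to a solution
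to Problem~\ref{prob:2}. If it is not, there are a finite-dimensional
convex quadratic program of the form of Problem~\ref{prob:2} and an
initialization for which $(v_n)_{n\in\NN}$ is almost surely unbounded.
\end{corollary}

\begin{proof}
Set $L=A^*$ and $g=\varphi^*$. For $s\in\HH$, write $w=\prox_\psi s$
and $u=s-w$, and define $Qs=w-u$ and $R(s,x)=w-x$. With $s_n=w_n+u_n$,
Algorithm~\ref{algo:2} is the iteration of Proposition~\ref{p:1}. The
left-hand side of \eqref{e:outer} equals
$\|\delta w\|^2+\|\delta u\|^2$, which is at most $\|\delta s\|^2$
since $\prox_\psi$ is firmly nonexpansive. Moreover,
$(s,v)\in\Fix\Phi_1$ if and only if $w=Av$ and
$-A^*u\in\partial\varphi(v)$. Since $(w,u)$ ranges over the graph of
$\partial\psi$, the set $\Fix\Phi_1$ is nonempty and the
$v$-components of its points solve Problem~\ref{prob:2}. This proves
the first claim.

For the second, take $\varphi$, $L$, $V$, and $z_0$ from the proof of
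Theorem~\ref{t:1}\ref{t:1ii} with $\vartheta<1$, and set $A=L^*$ and
$\psi=\iota_{V^\perp}$. Let $\Pi_V$ be the projector onto $V$. Then
$Q=\Id-2\Pi_V$ is an involution, and we take $s_0=Qz_0$ and $v_0=0$.
The points $z_n=Qs_n$ satisfy $u_n=-\Pi_Vz_n$, and hence
\[
z_{n+1}=Q(u_n+Av_{n+1})=\Pi_V(z_n-2L^*v_{n+1})+L^*v_{n+1}.
\]
This is \eqref{e:algo}, so \eqref{e:div} applies.
\end{proof}

\subsection{Deterministic schedules}

Randomness entered the construction of the divergent orbit only through
\eqref{e:birk}. We can therefore also treat individual sequences.

\begin{corollary}
\label{c:2}
Let $(k_n)_{n\in\NN}$ be a sequence of positive integers. Suppose that
there is a nongeometric schedule such that every finite block occurs in
$(k_n)_{n\in\NN}$ with a limiting frequency equal to its probability
under that schedule. Then the conclusion of
Theorem~\ref{t:1}\ref{t:1ii} holds for the iteration \eqref{e:algo}
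with $K_n=k_n$. This applies to every eventually periodic sequence that
is not eventually equal to $1$, and to
$k_n=\lfloor(n+1)\tau\rfloor-\lfloor n\tau\rfloor$ for every $\tau>1$.
\end{corollary}

\begin{proof}
Use the instance constructed for the given schedule, and set $k_n=1$
for $n<0$. Inequality \eqref{e:drift} holds for every sequence of loop
lengths. By \eqref{e:PS}, \eqref{e:E}, and \eqref{e:nu}, $\hat u^0$ and
$\hat u^1$ are uniform limits of bounded functions of finitely many
coordinates. The same is then true of the function of $\kk_{n+\ell-1}$
that defines $\Delta_n$. The empirical laws of the blocks of a given
length converge pointwise to a probability on a countable set, hence in
total variation. This gives \eqref{e:birk}, and Step~5 applies.

The block frequencies of the listed sequences are those of a periodic
sequence with a uniformly distributed phase or, for irrational $\tau$,
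those of a coding of an irrational rotation, by Weyl's equidistribution
theorem. These schedules are bounded and not identically $1$, so they
are not geometric.
\end{proof}

For instance, let $k_n\equiv2$, and take $N=2$, $I=\{1\}$, $b=e_2$, and
$M=\frac14\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$.
Solving $\alpha^+=\alpha$ in \eqref{e:lin} gives
$\nu(M,d)=3/2-d/(16+8d)$. With $\rho=4/5$, $d=1/100$, and $\varepsilon$
small, \eqref{e:data} is then a problem in $\RR^3$ with
$\gamma\|L\|^2=3/4$. On this problem the method converges with one
inner step, with exact inner solutions, and with a geometric number of
steps of mean two. It diverges with exactly two steps.

\end{document}
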